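\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{translation}{Translation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LG}{\mathbf{L}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXP}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\fx}{\mathsf{fx}}
\newcommand{\al}{\alpha}

\title{A Short Proof of Exponential-Time Bounds\\ for Modal Logic with Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

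\begin{abstract}
This paper gives a short proof of the bounds of Aceto, Achilleos, Anastasiadi, Francalanza and Ing\'olfsd\'ottir for the multi-agent $\mu$-calculus on restricted frames. Satisfiability is in \EXP\ when the frame conditions are among $D,T,4$. When they are among $D,T,B$, it is \EXP-hard, and it is \EXP-complete for formulas without least fixed points. Like the original, the proof starts from the classical bounds for unrestricted frames. It then needs only one substitution lemma, used twice, and an elimination of types. Separately, we use Vardi's theorem on the two-way $\mu$-calculus to extend the upper bound to all formulas and all combinations of $D,T,B,4,5$.
\end{abstract}

\section{Introduction}

We consider multi-agent modal logics with least and greatest fixed points, in which the relation of each agent may be required to be serial ($D$), reflexive ($T$), symmetric ($B$), transitive ($4$) or euclidean ($5$). This family was introduced by Aceto, Achilleos, Anastasiadi, Francalanza and Ing\'olfsd\'ottir \cite{A22}. Their main result, Corollaries 15 and 16 of that paper, says that satisfiability is
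\begin{enumerate}
\item[(i)] \EXP-complete, if the conditions are among $D,T$;
\item[(ii)] in \EXP, if they are among $D,T,4$; and
\item[(iii)] \EXP-hard, and \EXP-complete for formulas without least fixed points, if they are among $D,T,B$.\footnote{We follow Corollary 16 of \cite{A22}. The introduction of that paper speaks instead of least-fixed-point fragments. The upper bound for those is a case of our Theorem \ref{thm:all}.}
\end{enumerate}
We give a simpler proof of all three statements (Corollary \ref{cor:main}). We do not revisit the tableaux of \cite{A22} or its treatment of logics without recursion.

On unrestricted frames the logic is Kozen's $\mu$-calculus \cite{Kozen}, which is \EXP-complete \cite{EJ,FL}. On restricted frames, Alberucci and Facchini studied its alternation hierarchy \cite{AF}, and D'Agostino and Lenzi studied equivalence relations and finite symmetric graphs \cite{DL13,DL15}. Aceto et al.\ obtain (i)--(iii) from five translations, one for each of $D,T,4,B$ and one for hardness. Each has its own correctness theorem, and a further lemma determines the order in which frame closures may be composed. The most involved translation is the one for $B$, which uses a marker variable and an invariant over all subformulas and their negations. The journal version \cite{A24} supplies full proofs, and adds a $2\EXP$ upper bound for the whole family.

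Our proof rests on two observations. First, the translations for $D$, $T$, $4$ and hardness can all be replaced by one operation, the substitution of a regular program for an agent. Its correctness is an identity that holds in every model (Lemma \ref{lem:sub}), and it handles all agents at once, so there are no translations to compose. Second, symmetry needs no translation. In the absence of least fixed points, locally consistent sets of subformulas already form a model, and one makes this model symmetric by keeping the edges that are allowed in both directions. No tree unfoldings, ordinal approximations or dependency relations are used. The argument also proves a little more: it allows $B$ together with $4$, and it gives time $2^{O(n)}$ and models with at most $2^n$ states for formulas of size $n$ without least fixed points (Theorem \ref{thm:nu}).

The ingredients have earlier sources. Rewriting the modalities for $T$ and $4$, and orienting edges by a cyclic marking of the states, are taken from \cite{A22}. Frame conditions were described by regular expressions in the work of Fischer and Immerman \cite{FI} and of Demri and de Nivelle \cite{DdN}. Type elimination is due to Pratt \cite{Pratt}, and our relations between types are those of the usual symmetric and transitive filtrations (see \cite{BdRV}). Rooduijn and Venema \cite{RV} apply filtration to the continuous $\mu$-calculus, also on symmetric frames. That fragment excludes formulas such as $\nu X.\dm{\al}X$, which (iii) must cover.

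Section \ref{sec:back} fixes notation and lists the facts that we assume. Section \ref{sec:main} contains the whole proof of (i)--(iii). Section \ref{sec:all} is a supplement: it combines Lemma \ref{lem:sub} with a theorem of Vardi to lower the general bound of \cite{A24} to \EXP. Section \ref{sec:conc} concludes.

\section{Definitions and Background}\label{sec:back}

\subsection{The Logics}

We fix a nonempty finite set of agents $\al,\beta,\dots$, and assume that fresh propositional variables $p$ and recursion variables $X$ are always available.

\begin{definition}
Formulas are generated by
\[
\varphi::=p\mid\neg p\mid\true\mid\false\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\dm{\al}\varphi\mid[\al]\varphi\mid\mu X.\varphi\mid\nu X.\varphi .
\]
A formula is \emph{$\mu$-free} if it has no subformula of the form $\mu X.\psi$.
\end{definition}

We keep the conventions of \cite{A22}. An input formula $\varphi$ is closed, and each of its recursion variables $X$ is bound by a unique subformula $\fx(X)$. Its size $|\varphi|$ is the cardinality of its set $\sub(\varphi)$ of subformulas; equal subformulas are stored only once. Negation of closed formulas is defined by duality.

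\paragraph{Semantics}
A model $\M=(W,R,V)$ has a nonempty set $W$ of states, a relation $R_\al$ on $W$ for each agent, and a set $V(w)$ of propositional variables for each state. An environment $\rho$ maps recursion variables to subsets of $W$. The set $\sem{\psi,\rho}_\M$ of states that satisfy $\psi$ is defined by the usual clauses. In particular, $\sem{X,\rho}_\M=\rho(X)$, and $\mu X.\psi$ and $\nu X.\psi$ denote the least and the greatest fixed point of the monotone map $A\mapsto\sem{\psi,\rho[X\mapsto A]}_\M$. Thus
\begin{equation}\label{eq:coind}
A\subseteq\sem{\psi,\rho[X\mapsto A]}_\M\quad\text{implies}\quad A\subseteq\sem{\nu X.\psi,\rho}_\M .
\end{equation}

A \emph{logic} $\LG$ assigns to each agent a set $\LG(\al)\subseteq\{D,T,B,4,5\}$. In an \emph{$\LG$-model}, each $R_\al$ has the properties listed in $\LG(\al)$. These are, respectively, seriality (every state has a successor), reflexivity, symmetry, transitivity, and the euclidean property ($wR_\al u$ and $wR_\al v$ imply $uR_\al v$). A formula is \emph{$\LG$-satisfiable} if it holds at some state of some $\LG$-model, finite or not. We write $\K$ for the logic with no conditions.

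\subsection{Known Results}

The proof uses the invariance of formulas under bisimulation (see \cite{BS}) and the two classical bounds for unrestricted frames, which are also the starting point of \cite{A22}.

\begin{theorem}[\cite{EJ}]\label{thm:EJ}
$\K$-satisfiability of $\varphi$ is decidable in time $2^{|\varphi|^{O(1)}}$.\footnote{For the number of subformulas as the measure of size, see \cite{Wilke,KMV}: the alternating automaton of $\varphi$ has one state per subformula.}
\end{theorem}

\begin{theorem}[\cite{FL}; see also {\cite[Chapter 8]{HKT}}]\label{thm:FL}
$\K$-satisfiability is \EXP-hard for formulas $\chi\wedge\nu X.(\theta\wedge[\al]X)$, where $\chi$ and $\theta$ are closed, have no fixed points, and mention only the agent $\al$.
\end{theorem}

\section{Complexity through Substitution and Types}\label{sec:main}

In this section we prove two upper bounds and one lower bound, and then collect them.

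\subsection{Substituting Programs for Agents}

We use the programs of dynamic logic,
\[
\pi::=\al\mid\theta?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^+,
\]
where $\theta$ is closed and has no fixed points. In a model $\M$, a program $\pi$ denotes a relation $\pi^\M$. The agent $\al$ denotes $R_\al$, the test $\theta?$ denotes the identity on the states that satisfy $\theta$, and the three operations are composition, union and transitive closure. The standard abbreviations are as follows, with $Z$ fresh:
\begin{align*}
\dm{\theta?}\psi&=\theta\wedge\psi, & [\theta?]\psi&=\neg\theta\vee\psi,\\
\dm{\pi;\pi'}\psi&=\dm{\pi}\dm{\pi'}\psi, & [\pi;\pi']\psi&=[\pi][\pi']\psi,\\
\dm{\pi\cup\pi'}\psi&=\dm{\pi}\psi\vee\dm{\pi'}\psi, & [\pi\cup\pi']\psi&=[\pi]\psi\wedge[\pi']\psi,\\
\dm{\pi^+}\psi&=\mu Z.\dm{\pi}(\psi\vee Z), & [\pi^+]\psi&=\nu Z.[\pi](\psi\wedge Z).
\end{align*}
In every environment, $\dm{\pi}$ and $[\pi]$ act as the diamond and the box of $\pi^\M$. This follows by induction on $\pi$. For $\dm{\pi^+}$, the states with a nonempty $\pi^\M$-path into a set $A$ form the least set $C$ that contains all $\pi^\M$-predecessors of $A\cup C$. The case of $[\pi^+]$ is dual, and the others are immediate.

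Now fix a family $\pi=(\pi_\al)_\al$ of programs. Let $\varphi^\pi$ be the result of replacing each $\dm{\al}$ in $\varphi$ by $\dm{\pi_\al}$ and each $[\al]$ by $[\pi_\al]$. We translate each member of $\sub(\varphi)$ once, from the bottom up, adding a bounded number of subformulas each time. So binders remain unique, $|\varphi^\pi|=O(|\varphi|)$, and $\varphi^\pi$ is computed in polynomial time. Let $\M^\pi$ be $\M$ with each $R_\al$ replaced by $\pi_\al^\M$.

\begin{lemma}\label{lem:sub}
For all $\M$, $\psi$ and $\rho$, we have $\sem{\psi^\pi,\rho}_\M=\sem{\psi,\rho}_{\M^\pi}$.
\end{lemma}

\begin{proof}
We use induction on $\psi$, for all $\rho$ at once. The modal cases were just noted, and no other semantic clause refers to the relations.
\end{proof}

\subsection{Translating Logics with $D$, $T$ and $4$}

\begin{translation}\label{tr:up}
For a logic $\LG$ and an agent $\al$, let
\[
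e_\al=\begin{cases}
\al\cup\true? & \text{if }T\in\LG(\al),\\
\al\cup([\al]\false)? & \text{if }D\in\LG(\al)\text{ and }T\notin\LG(\al),\\
\al & \text{otherwise,}
\end{cases}
\qquad
\kappa_\al=\begin{cases}
e_\al^+ & \text{if }4\in\LG(\al),\\
e_\al & \text{otherwise.}
\end{cases}
\]
\end{translation}

\begin{theorem}\label{thm:up}
If the conditions of $\LG$ are among $D,T,4$, then $\varphi$ is $\LG$-satisfiable if and only if $\varphi^\kappa$ is $\K$-satisfiable.
\end{theorem}

\begin{proof}
In any model $\M$, the relation $e_\al^\M$ is reflexive or serial when $\LG(\al)$ requires it, and then so is its transitive closure. Hence $\M^\kappa$ is an $\LG$-model. If $\M$ is itself an $\LG$-model, then neither the test nor the closure adds a pair, so $\M^\kappa=\M$. By Lemma \ref{lem:sub}, the first fact gives ``if'' and the second gives ``only if''.
\end{proof}

\subsection{Symmetry without Least Fixed Points}

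Fix a logic $\LG$ in which no agent has condition $5$, and a $\mu$-free formula $\varphi$.

\begin{definition}
A \emph{type} is a set $t\subseteq\sub(\varphi)$ such that
\begin{itemize}
\item $t$ contains neither $\false$ nor a pair $p,\neg p$;
\item $t$ contains both conjuncts of each conjunction in $t$, and some disjunct of each disjunction in $t$;
\item $X\in t$ implies $\fx(X)\in t$, and $\nu X.\psi\in t$ implies $\psi\in t$.
\end{itemize}
Write $t\rightsquigarrow_\al u$ if for every $[\al]\psi\in t$ we have $\psi\in u$ and, when $4\in\LG(\al)$, also $[\al]\psi\in u$. Write $t\to_\al u$ if $t\rightsquigarrow_\al u$ and, when $B\in\LG(\al)$, also $u\rightsquigarrow_\al t$.

A set $S$ of types \emph{supports} a type $t$ if, for every agent $\al$,
\begin{enumerate}
\item[(a)] for each $\dm{\al}\psi\in t$ there is $u\in S$ with $t\to_\al u$ and $\psi\in u$;
\item[(b)] if $D\in\LG(\al)$, then $t\to_\al u$ for some $u\in S$; and if $T\in\LG(\al)$, then $t\to_\al t$.
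\end{enumerate}
We call $S$ \emph{good} if it supports all its members.
\end{definition}

\begin{lemma}\label{lem:types}
The formula $\varphi$ is $\LG$-satisfiable if and only if it belongs to some type in some good set $S$. In that case it holds in an $\LG$-model whose set of states is $S$.
\end{lemma}

\begin{proof}
Suppose that $\varphi$ holds somewhere in an $\LG$-model $(W,R,V)$. Define $\rho(X)=\sem{\fx(X),\rho}$, proceeding from the outer binders inwards. This is well defined, as the free variables of $\fx(X)$ are bound further out. Under $\rho$, the variable $X$, the formula $\fx(X)$ and the body of $\fx(X)$ denote the same set. Therefore
\[
t_w=\{\psi\in\sub(\varphi)\mid w\in\sem{\psi,\rho}\}
\]
is a type for each $w\in W$. If $wR_\al v$ and $[\al]\psi$ holds at $w$, then $\psi$ holds at $v$, and so does $[\al]\psi$ if $R_\al$ is transitive. Thus $wR_\al v$ implies $t_w\rightsquigarrow_\al t_v$. When $B\in\LG(\al)$ we also have $vR_\al w$, so in all cases $wR_\al v$ implies $t_w\to_\al t_v$. The set $\{t_w\mid w\in W\}$ therefore inherits (a) and (b) from the model, and one of its members contains $\varphi$.

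Conversely, let $S$ be a nonempty good set. Take the model with states $S$ and relations $\to_\al$, in which $p$ holds at $t$ exactly when $p\in t$. It meets the required conditions $D$ and $T$ by (b), and $B$ by the definition of $\to_\al$. If $4\in\LG(\al)$, then $\rightsquigarrow_\al$ is transitive, and so is its intersection with its converse. Hence this is an $\LG$-model. Put $S_\psi=\{t\in S\mid\psi\in t\}$ and $\sigma(X)=S_{\fx(X)}$. We prove by induction on $\psi\in\sub(\varphi)$ that
\[
S_\psi\subseteq\sem{\psi,\sigma}.
\]
For constants, literals, recursion variables, conjunctions and disjunctions, this follows from the definition of a type. For boxes it follows from the definition of $\to_\al$, and for diamonds from (a). For $\nu X.\psi$, the definition of a type and the induction hypothesis give
\[
\sigma(X)=S_{\nu X.\psi}\subseteq S_\psi\subseteq\sem{\psi,\sigma},
\]
and \eqref{eq:coind} applies with $A=\sigma(X)$. So $\varphi$ holds at every type in $S$ that contains it.
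\end{proof}

\begin{theorem}\label{thm:nu}
If the conditions of $\LG$ are among $D,T,B,4$, then $\LG$-satisfiability of a $\mu$-free formula $\varphi$ is decidable in time $2^{O(|\varphi|)}$. If such a formula is $\LG$-satisfiable, it has an $\LG$-model with at most $2^{|\varphi|}$ states.
\end{theorem}

\begin{proof}
Start with the set of all types. As long as the current set has a member that it does not support, delete that member. Support is monotone in $S$, so no member of a good set is ever deleted. The final set is good, and is therefore the largest good set. There are at most $2^{|\varphi|}$ types, and each round takes time $2^{O(|\varphi|)}$. By Lemma \ref{lem:types}, it remains to check whether a surviving type contains $\varphi$.
\end{proof}

\subsection{Embedding the $\mu$-Calculus}

\begin{translation}\label{tr:low}
Let $\varphi$ mention only the agent $\al$, and let $c_i$, for $i\in\mathbb Z_3$, be propositional variables that do not occur in it. Put
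\[
\gamma_\al=\bigcup_{i\in\mathbb Z_3}(c_i?\,;\al\,;c_{i+1}?),\qquad \gamma_\beta=\beta\quad\text{for }\beta\neq\al .
\]
\end{translation}

\begin{theorem}\label{thm:low}
If $\LG(\al)\subseteq\{D,T,B\}$ and $\varphi$ mentions only $\al$, then $\varphi$ is $\K$-satisfiable if and only if $\varphi^\gamma$ is $\LG$-satisfiable.
\end{theorem}

\begin{proof}
Lemma \ref{lem:sub} gives ``if''. For ``only if'', let $\varphi$ hold at the state $w$ of $(W,R,V)$. We define a model $\M$ on $W\times\mathbb Z_3$. The variables true at $(u,i)$ are $c_i$ and those variables of $\varphi$ that are true at $u$. Let
\[
E=\{((u,i),(v,i+1))\mid uR_\al v,\ i\in\mathbb Z_3\}.
\]
Give $\al$ the relation $E\cup E^{-1}\cup\mathrm{Id}$, and give every other agent the identity $\mathrm{Id}$, which meets all five conditions. Then $\M$ is an $\LG$-model. Pairs in $E$, $E^{-1}$ and $\mathrm{Id}$ change the second coordinate by $1$, $-1$ and $0$. These are distinct modulo $3$, so $\gamma_\al^\M=E$. Hence the projection $(u,i)\mapsto u$ is a bisimulation from $\M^\gamma$ to $(W,R,V)$, for the agent $\al$ and the variables of $\varphi$. So $\varphi$ holds at $(w,0)$ in $\M^\gamma$, and by Lemma \ref{lem:sub}, $\varphi^\gamma$ holds there in $\M$.
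\end{proof}

\subsection{The Complexity Bounds}

\begin{corollary}[{\cite[Corollaries 15 and 16]{A22}}]\label{cor:main}
For a logic $\LG$, the $\LG$-satisfiability problem is
\begin{enumerate}
\item[(i)] \EXP-complete, if the conditions of $\LG$ are among $D,T$;
\item[(ii)] in \EXP, if they are among $D,T,4$;
\item[(iii)] \EXP-hard, and \EXP-complete on $\mu$-free formulas, if they are among $D,T,B$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems \ref{thm:EJ} and \ref{thm:up} give the upper bounds in (i) and (ii), and Theorem \ref{thm:nu} gives the one in (iii). The formulas of Theorem \ref{thm:FL} are $\mu$-free, and Translation \ref{tr:low} adds no fixed points. So Theorem \ref{thm:low} gives all the lower bounds.
\end{proof}

\begin{remark}
The lower bounds do not depend on the sharing of subformulas. By naming subformulas with new propositional variables, one may assume that $\chi$ and $\theta$ in Theorem \ref{thm:FL} have no nested modalities. Translation \ref{tr:low} is then linear in the length of the formula as a string.
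\end{remark}

\section{The Remaining Logics}\label{sec:all}

The proof of Corollary \ref{cor:main} is complete. We now show that Lemma \ref{lem:sub} handles the whole family if one assumes a stronger theorem than Theorem \ref{thm:EJ}. The \emph{two-way} $\mu$-calculus has additional modalities $\dm{\al^-}$ and $[\al^-]$, which refer to $R_\al^{-1}$.

\begin{theorem}[\cite{Vardi}]\label{thm:Vardi}
Satisfiability of a two-way formula $\varphi$ over all models is decidable in time $2^{|\varphi|^{O(1)}}$.\footnote{The states of Vardi's automaton are the formulas in the closure of $\varphi$, of which there are $O(|\varphi|)$.}
\end{theorem}

\begin{theorem}\label{thm:all}
For every logic $\LG$, the $\LG$-satisfiability problem is in \EXP.
\end{theorem}

\begin{proof}
We allow $\al^-$ as a program, which does not affect Lemma \ref{lem:sub}. As in Theorem \ref{thm:up}, it suffices to find programs $\kappa_\al$ such that $\kappa_\al^\M$ always satisfies $\LG(\al)$, and equals $R_\al$ whenever $R_\al$ satisfies $\LG(\al)$. Theorem \ref{thm:Vardi} can then be applied to $\varphi^\kappa$.

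Let $e$ be $e_\al\cup\al^-$ if $B\in\LG(\al)$, and $e_\al$ otherwise. The relation $E=e^\M$ meets the required conditions among $D,T,B$, and equals $R_\al$ if $R_\al$ meets them. Exchanging $\al$ and $\al^-$ outside tests gives a program $\bar e$ for $E^{-1}$. The program $z=(e\cup\bar e)^+\cup\true?$ denotes the equivalence relation $\sim$ generated by $E$. Let $U$ be the set of states that have an $E$-predecessor. We choose $\kappa_\al$ as follows (compare \cite{DdN}):
\[
\begin{array}{c|c|l}
\LG(\al)\cap\{4,5\} & \kappa_\al & Q=\kappa_\al^\M\\ \hline
\emptyset & e & E\\
\{4\} & e^+ & E^+\\
\{4,5\} & z;e & \{(u,v)\mid u\sim v,\ v\in U\}\\
\{5\} & e\cup(\bar e;z;e) & E\cup\{(u,v)\mid u\sim v,\ u\in U,\ v\in U\}
\end{array}
\]

We first check that $Q$ satisfies $\LG(\al)$. It contains $E$, so it inherits $D$ and $T$. It also inherits $B$; in the third row, this is because $u\sim v\in U$ implies $u\in U$ when $E$ is symmetric. It is transitive in the second and third rows. In the last two rows, any two $Q$-successors of a state are equivalent members of $U$, so $Q$ is euclidean.

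Now let $R_\al$ satisfy $\LG(\al)$, so that $E=R_\al$. We need $Q\subseteq E$, which is clear in the first two rows. In the third it follows from $E;E\subseteq E$ and $E^{-1};E\subseteq E$. For the fourth, write $E(x)$ for the set of successors of $x$. Since $E$ is euclidean, $xEy$ gives $y\in E(x)\subseteq E(y)$, so every member of $U$ has a loop. If $xEy$ and $x\in U$, then $x\in E(x)\subseteq E(y)$, so $yEx$ and $E(x)=E(y)$. As any two successors of a state are related members of $U$, it follows that $xEy$ always gives $E^2(x)=E(y)=E^2(y)$. Thus $E^2(\cdot)$ is constant on each $\sim$-class, and for $u\sim v$ in $U$ we obtain $v\in E(v)=E^2(v)=E^2(u)=E(u)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We derived the exponential-time bounds of \cite{A22} from those for unrestricted frames, using a substitution identity and an elimination of types. With Vardi's theorem in addition, the same identity places every logic of the family in \EXP. By Theorems \ref{thm:FL} and \ref{thm:low}, this bound is tight whenever some agent has only conditions among $D,T,B$.

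\paragraph{Future Work}
Lemma \ref{lem:types} fails if least fixed points are admitted and treated like greatest ones. The single type $\{\mu X.[\al]X,\ [\al]X,\ X\}$ would form a good set, although $\mu X.[\al]X$ has no reflexive model. We leave open whether least fixed points can be combined with $B$ or $5$ by an argument as elementary as that of Section \ref{sec:main}, assuming only Theorem \ref{thm:EJ}.

\end{document}
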